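\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cons}{\mathrm{CONS}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ReLU}{ReLU}

\begin{document}

\title{Classifying the consistency of extracted rules for Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of if-then rules is consistent if some ReLU network obeys all of them. Wurm proved that consistency is co-NP-hard and asked how large a witnessing network has to be and whether the problem belongs to $\Sigma_2^P$. We determine the complexity for every finite language $\Gamma$ of semi-linear sets, where conclusions are conjunctions of linear inequalities and affine preimages of sets from $\Gamma$. Exactly four cases occur. Consistency is co-NP-complete if all sets in $\Gamma$ are finite intersections of open or closed half-spaces. Otherwise it is PSPACE-complete if they are all convex. Otherwise it is NEXP-complete if each of them contains, with two sides of a triangle, also its relative interior. For all remaining languages it is undecidable.

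In the first three cases a witness of singly exponential encoding length always suffices, and exponential length is sometimes necessary. In the fourth case no computable bound exists. For rules that conclude a class or an interval, and whose conditions are conjunctions of inequalities or negation-free formulas in non-strict inequalities, we construct an exact witness in polynomial time.
\end{abstract}

\section{Introduction}

The weights of a trained neural network say little to a human reader. An established response is to summarize the network by rules $\varphi(x)\Rightarrow\psi(N(x))$, see \cite{andrews} for a survey. Rules also travel in the opposite direction: domain knowledge is written down first, and a network is built to respect it \cite{towell,pal}. Both uses presuppose that the rules are \emph{consistent}, meaning that at least one network obeys them all.

Wurm \cite{wurm} studied the complexity of such rules when $\varphi$ and $\psi$ are Boolean combinations of linear inequalities. He showed that checking rules against a given ReLU network is co-NP-complete and that consistency is co-NP-hard. His first open question asks whether the smallest network obeying a consistent rule set can be bounded in the size of the rules, whether the bound is polynomial, and whether consistency is in $\Sigma_2^P$ or complete for it. The later paper \cite{wurm2} still records co-NP-hardness only.

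The difficulty is that networks are continuous. It does not suffice that every input has a permitted output, because the chosen outputs have to fit together. We show that the cost of fitting them together is determined by the shape of the conclusions. Fix a finite set $\Gamma$ of semi-linear sets that conclusions may use in addition to linear inequalities. Call a set \emph{filled} if, whenever it contains two sides of a triangle, it also contains the relative interior of that triangle. Our main result, Theorem~\ref{main}, states that consistency is complete for the class in the first row of the following table that applies. The numbers of inputs and outputs are part of the instance.

\begin{center}
\small
\begin{tabular}{lll}
\hline
all sets in $\Gamma$ are & typical conclusion & class\\
\hline
polyhedral & class 1 wins & co-NP\\
convex & lexicographic order & PSPACE\\
filled & $y_1\neq y_2$ & NEXP\\
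arbitrary & class 3 does not win & r.e.\\
\hline
\end{tabular}
\end{center}

For every fixed number $n\geq4$ of inputs, the four rows become P, P, NP-complete and undecidable.

The second group of results concerns the witnesses, whose size we measure by encoding length. A computable bound exists exactly when all sets in $\Gamma$ are filled, and it is then singly exponential. Exponential size can already be forced by linear equations in the conclusions. On the other hand, we compile consistent rules into an exactly obeying ReLU network in polynomial time if they conclude classes or intervals and each condition is a conjunction of inequalities or a negation-free formula in non-strict inequalities.

The form of our classification is modelled on the dichotomy of Bodirsky, Jonsson and von Oertzen \cite{bjo} for semi-linear extensions of linear programming, which is the case of rules without inputs. The borders turn out to be different. The constraints $y\neq0$ and $(y_1,y_2)\neq(0,0)$ are both tractable there, while here the first is NEXP-complete and the second undecidable.

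Consistency is also a continuous selection problem in the sense of Michael \cite{michael}. Aschenbrenner and Thamrongthanyalak \cite{at} proved a semi-linear version of Michael's theorem. Sokantika and Thamrongthanyalak \cite{st} showed, in o-minimal structures, that a continuous selection can be made definable if all connected components of the values are convex. These are existence results, and for semi-linear sets being filled is weaker than having convex components.

\v{C}adek et al.\ \cite{cadek} used Hilbert's tenth problem to prove that extendability of continuous maps is undecidable. Undecidability for unrestricted rules is to be expected from their work, and we reduce from the same problem. What we add at this end is the exact border: any single set that is not filled causes undecidability, and nothing else does.

Section~\ref{prelim} fixes the notions. Section~\ref{witness} constructs witnessing networks and bounds their size. Section~\ref{classification} proves the classification, and we close with some open questions.

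\section{Preliminaries and Definitions}\label{prelim}

A \emph{network} is a feedforward network $N:\R^n\to\R^m$ with rational weights and biases, ReLU activation in the hidden layers and an affine output layer. Its \emph{size} is the length of its binary encoding.

\begin{lemma}[\cite{arora}, as stated in \cite{wurm}]\label{arora}
Every continuous piecewise linear map with finitely many pieces and rational coefficients is computed by a network.
\end{lemma}

All linear inequalities and affine maps are rational, and inequalities may be strict. A set is \emph{semi-linear} if it is defined by a Boolean combination of linear inequalities. The rational points of such a set are dense in it. We write $\cl$, $\ri$, $\conv$ and $\aff$ for closure, relative interior, convex hull and affine hull.

\begin{definition}
A semi-linear set $S$ is

i) \emph{polyhedral}, if it is defined by a conjunction of linear inequalities,

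ii) \emph{filled}, if $[a,b]\cup[b,c]\subseteq S$ implies $\ri\conv\{a,b,c\}\subseteq S$ for all points $a,b,c$.
\end{definition}

Polyhedral sets are convex, and convex sets are filled. All three properties are preserved by finite intersections and affine preimages. For collinear $a,b,c$, condition ii) holds automatically.

\begin{example}
The conclusion ``class $i$ wins'', that is $\bigwedge_j y_i\geq y_j$, is polyhedral. The lexicographic condition $y_1>0\lor(y_1=0\land y_2\geq0)$ is convex but not polyhedral. The conditions $y\in\{0,1\}$, $|y|\geq1$ and $y_1\neq y_2$ are filled but not convex. So is a closed half-plane with one boundary point removed, although it is connected. Neither $(y_1,y_2)\neq(0,0)$ nor $y_1>y_3\lor y_2>y_3$ is filled.
\end{example}

\begin{definition}
Let $\Gamma$ be a finite set of semi-linear sets. A \emph{$\Gamma$-rule} $\varphi\Rightarrow\psi$ has two parts.

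i) The \emph{conditional part} $\varphi(x)$ is a Boolean formula in linear inequalities, which may use the connectives ``at least, exactly, at most $r$ of''. It is \emph{propositional} if it uses only $\land,\lor,\lnot$ and each inequality contains one variable.

ii) The \emph{conclusion part} $\psi(y)$ is a conjunction of \emph{atoms}. An atom is a linear inequality or a condition $By+c\in S$ with $S\in\Gamma$ and rational $B,c$.

A map $N$ \emph{obeys} the rule if $\varphi(x)$ implies $\psi(N(x))$ for all $x\in\R^n$. The problem $\Cons(\Gamma)$ asks whether a given finite set $R$ of $\Gamma$-rules is \emph{consistent}, that is, obeyed by some network. Such a network is a \emph{witness}. $\Cons_n(\Gamma)$ is the restriction to $n$ inputs.
\end{definition}

Part i) covers the conditional parts of the propositional, oblique and MofN rules of \cite{wurm}. We write $|R|\geq n+m$ for the encoding length of $R$. For each $S\in\Gamma$ a defining formula is fixed, which is a conjunction if $S$ is polyhedral.

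Let $h_1,\dots,h_p$ be the affine functions whose signs are tested in the conditional parts of $R$. An \emph{input cell} is a non-empty set obtained by prescribing a sign in $\{-1,0,1\}$ for every $h_j$. Cells are convex and relatively open, and the closure of a cell is a union of cells. We write $\sigma\leq\tau$ for $\sigma\subseteq\cl\tau$. A rule \emph{fires} on $\sigma$ if its conditional part holds there. Let $C_\sigma\subseteq\R^m$ be the set of outputs permitted by all rules firing on $\sigma$. Then $N$ obeys $R$ if and only if $N(\sigma)\subseteq C_\sigma$ for all $\sigma$.

In the same way, the affine functions $\ell_1,\dots,\ell_q$ of the conclusion parts define \emph{output cells}. An \emph{output polyhedron} is an intersection of some of the half-spaces $\{\pm\ell_j\geq0\}$. We write $H(Y)$ for the intersection of all those that contain $Y$.

We use the following standard facts; for polyhedra and linear programming see \cite{schrijver}.

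(F1) If $C$ is convex, then $\ri\cl C=\ri C$. A convex combination of points of $C$ with positive weight on a point of $\ri C$ lies in $\ri C$. The set $\ri\conv\{a_0,\dots,a_r\}$ consists of the convex combinations in which all weights are positive.

(F2) Systems of strict and non-strict linear inequalities can be solved in polynomial time. So can the tasks of finding the implicit equations and a minimal face of a polyhedron.

(F3) From $R$ one can compute in polynomial time an integer $M>0$ with the following property. Take any system of sign conditions on the $h_j$ or on the $\ell_j$. If it is non-strict and can be met up to error $1/M$, then it is solvable. If it is solvable, then some solution meets its strict inequalities with slack at least $1/M$. This holds because optimal values of linear programs have polynomial length.

(F4) A non-empty closed convex union of output cells is an output polyhedron. Indeed, it is a polyhedron, and it and each of its facets contain a cell of the same dimension. Their affine hulls are therefore intersections of hyperplanes $\{\ell_j=0\}$.

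\section{Witnessing networks}\label{witness}

We first turn discrete data into networks. For $g:\{0,1\}^k\to\Q^m$ and $z\in\R^k$ put
\[
\hat g(z)=\int_0^1 g(\chi_\theta(z))\,d\theta ,
\]
where $\chi_\theta(z)_i$ is $1$ if $z_i>\theta$ and $0$ otherwise. This is the Lov\'asz extension \cite{lovasz}. A coordinate $z_i\in\{0,1\}$ is kept by every $\chi_\theta$ with $0<\theta<1$. In particular, $\hat g$ extends $g$.

\begin{lemma}\label{lovasz}
Let $D>0$ be an integer such that $Dg$ is integer-valued and computed in binary by a given Boolean circuit of size $t$. Then a network computing $\hat g$ exactly can be constructed in time polynomial in $k$, $t$ and $\log D$.
\end{lemma}

\begin{proof}
Minimum and maximum of two numbers need a constant number of nodes. Replace each $z_i$ by $\min(1,\ReLU(z_i))$, which does not change $\hat g(z)$. Sort these values with $O(k^2)$ minima and maxima into
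$0=\theta_0\leq\theta_1\leq\dots\leq\theta_k\leq\theta_{k+1}=1$,
and put $w_j=\theta_{j+1}-\theta_j$.

If $w_j>0$, then $\chi_\theta(z)$ has a constant value $b^j$ for $\theta\in(\theta_j,\theta_{j+1})$. No $z_i$ lies in this interval, so
\[
\min(w_j,\ReLU(z_i-\theta_j))=w_j\,b^j_i .
\]
If $w_j=0$, this equation holds for any choice of $b^j$. For each $j$, run a copy of the circuit on these values, with $\min$ for $\land$, $\max$ for $\lor$ and $u\mapsto w_j-u$ for $\lnot$. Every gate then carries $w_j$ times its value on $b^j$. An integer in two's complement is a linear function of its bits, so we obtain $w_jg(b^j)$. The sum over $j$ is $\hat g(z)$.
\end{proof}

\begin{lemma}\label{interpolate}
Let a point $y_\sigma\in\Q^m$ be given for every input cell $\sigma$. There is a network $N$ such that, for all $\sigma$ and $x\in\sigma$, the output $N(x)$ is a convex combination of the $y_\rho$ with $\rho\leq\sigma$, with positive weight on $y_\sigma$. The weights do not depend on the given points.

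If $D$ is a common denominator and a given circuit of size $t$ computes $Dy_\sigma$ from the sign vector of $\sigma$, then $N$ can be constructed in time polynomial in $|R|$, $t$ and $\log D$.
\end{lemma}

\begin{proof}
For $s\in\{-1,0,1\}^p$ let $Q_s$ be the polyhedron given by $h_j=0$ for $s_j=0$ and $s_jh_j\geq0$ for $s_j\neq0$. If $Q_s\neq\emptyset$, every $h_j$ has constant sign on $\ri Q_s$. Hence $\ri Q_s$ lies in a cell $\rho(s)\subseteq Q_s$, whose sign vector is computable in polynomial time by (F2).

Encode $s_j$ by two bits indicating $s_j=1$ and $s_j=-1$. Let $g(s)=y_{\rho(s)}$ if $Q_s\neq\emptyset$, and let $g$ be zero on all other bit strings. Put
\[
N(x)=\hat g\bigl(Mh_1(x),-Mh_1(x),\dots,-Mh_p(x)\bigr).
\]
Let $x\in\sigma$ and $0<\theta<1$. The vector $s$ seen at threshold $\theta$ arises from the sign vector of $\sigma$ by setting the entries with $|h_j(x)|\leq\theta/M$ to zero. The point $x$ meets the conditions of $Q_s$ up to error $1/M$, so $Q_s\neq\emptyset$ by (F3). Moreover $Q_s\subseteq\cl\sigma$, so $\rho(s)\leq\sigma$. For all sufficiently small $\theta$ no entry changes, and then $\rho(s)=\sigma$. Lemma~\ref{lovasz} supplies the network and the time bound.
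\end{proof}

The next lemma is the reason why filled sets are manageable. It holds for any finite family of affine functions $\ell_j$.

\begin{lemma}\label{hull}
Let $S$ be a union of output cells that satisfies the defining condition of filled sets for all rational $a,b,c$. Then $\ri H(Y)\subseteq S$ for every non-empty connected $Y\subseteq S$. In particular, $S$ is filled.
\end{lemma}

\begin{proof}
The space $L=\aff H(Y)$ is an intersection of hyperplanes $\{\ell_j=0\}$. So $S\cap L$ satisfies the same assumptions as $S$, and we may assume $S\subseteq L$.

We claim that if $a_0,\dots,a_r$ are the corners of a rational polygonal path in $S$, then $U_r=\ri\conv\{a_0,\dots,a_r\}\subseteq S$. This is clear for $r=0$. In the step to $r+1$ it suffices to treat rational points $z\in U_{r+1}$, because $U_{r+1}\setminus S$ is semi-linear. Write $z=\sum_i\lambda_ia_i$ with positive rational weights. Splitting the weight $\lambda_r$ into two halves expresses $z$ as a convex combination, with positive weights, of a rational point $a\in U_r$ and the points $a_r,a_{r+1}$. We have $[a,a_r]\subseteq U_r\cup\{a_r\}\subseteq S$ and $[a_r,a_{r+1}]\subseteq S$. Hence $z\in S$, proving the claim.

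Let $K$ be the connected component of $S$ containing $Y$. It is a union of cells, and any two of them are linked by a sequence of cells of $K$ in which neighbours are comparable. A segment between points of comparable cells lies in their union. So any finitely many rational points of $K$ are corners of a rational polygonal path in $K$.

By density, every point of $U=\ri\conv K$ lies in the relative interior of the convex hull of finitely many rational points of $K$ that span $\aff K$. The claim gives $U\subseteq S$. Since $K\subseteq\cl U$, the set $K\cup U$ is connected, so $U\subseteq K$. Thus $\cl K=\cl U$ is convex, and it is an output polyhedron by (F4). It follows that $H(Y)\subseteq\cl K\subseteq L$, and therefore $\ri H(Y)\subseteq\ri\cl K=U\subseteq S$.

For the last statement take $Y=[a,b]\cup[b,c]$. A defining inequality of $H(Y)$ that is tight at a point of $\ri\conv Y$ is tight on $Y$, hence on $H(Y)$. So $\ri\conv Y\subseteq\ri H(Y)\subseteq S$.
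\end{proof}

\begin{definition}
A \emph{frame} for $R$ assigns to every input cell $\sigma$ a non-empty output polyhedron $F_\sigma$ such that $\ri F_\sigma\subseteq C_\sigma$, and $F_\sigma\subseteq F_\tau$ whenever $\sigma\leq\tau$.
\end{definition}

\begin{theorem}\label{frame}
Let all sets in $\Gamma$ be filled. For a set $R$ of $\Gamma$-rules the following are equivalent:

a) Some continuous map obeys $R$.

b) $R$ has a frame.

c) $R$ has a witness of size $2^{|R|^{O(1)}}$.
\end{theorem}

\begin{proof}
Let a continuous map $N$ obey $R$, and put $F_\sigma=H(N(\sigma))$. The set $N(\sigma)$ is connected and $C_\sigma$ is filled, so $\ri F_\sigma\subseteq C_\sigma$ by Lemma~\ref{hull}. If $\sigma\leq\tau$, then $N(\sigma)\subseteq\cl N(\tau)$, so $F_\sigma\subseteq F_\tau$. Hence a) implies b).

Given a frame, choose rational points $y_\sigma\in\ri F_\sigma$ of polynomial length. By (F1), the network of Lemma~\ref{interpolate} maps $\sigma$ into $\ri F_\sigma\subseteq C_\sigma$. There are at most $3^p$ cells, so a common denominator and a circuit listing all points have size $2^{|R|^{O(1)}}$. Hence b) implies c), and c) trivially implies a).
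\end{proof}

If all atoms are linear inequalities, the cells can be treated independently. In that case let $\Sigma_\sigma$ be the system consisting of the conclusions of all rules firing on $\sigma$, together with the non-strict versions of the conclusions of all rules firing on some $\tau\geq\sigma$.

\begin{lemma}\label{local}
Let all atoms of $R$ be linear inequalities. Then $R$ is consistent if and only if every $\Sigma_\sigma$ is solvable. For any choice of rational solutions $y_\sigma$, the network of Lemma~\ref{interpolate} obeys $R$.
\end{lemma}

\begin{proof}
If $N$ obeys $R$ and $x\in\sigma$, then $N(x)$ solves $\Sigma_\sigma$ by continuity. Conversely, consider an inequality concluded by a rule firing on $\sigma$. It holds at $y_\sigma$, and its non-strict version holds at every $y_\rho$ with $\rho\leq\sigma$. So it holds at every convex combination of these points with positive weight on $y_\sigma$.
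\end{proof}

\begin{theorem}\label{poly}
Let $R$ be consistent, with all atoms of the form $a\cdot y\leq b$ or $a\cdot y<b$ for $a\in\Z^m$, $b\in\Q$. Suppose that each conditional part is a conjunction of linear inequalities, or is built from non-strict inequalities by $\land$, $\lor$ and ``at least $r$ of''.

a) Given a common multiple $\Delta>0$ of the non-zero minors of the matrix with rows $a$, a witness can be computed in time polynomial in $|R|$ and $\log\Delta$.

b) A witness can be computed in polynomial time if every atom compares an output with a constant or with another output. The same holds if the number of outputs is fixed.

c) Without either restriction, one can compute in time polynomial in $|R|$ and $t$ a network that differs from some witness by at most $2^{-t}$ in every output on all of $\R^n$.
\end{theorem}

\begin{proof}
A rule fires on some $\tau\geq\sigma$ exactly when $\sigma$ lies in the closure of the set defined by its conditional part. Conditional parts of the second kind define closed sets. Unsolvable conjunctions can be discarded, and the closure of a solvable one is obtained by making its inequalities non-strict. So $\Sigma_\sigma$ is computable in polynomial time from the sign vector of $\sigma$.

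a) Replace each strict inequality $a\cdot y<b$ of $\Sigma_\sigma$ by $a\cdot y\leq b-1/M$. The resulting polyhedron is non-empty by Lemma~\ref{local} and (F3). Compute a minimal face. It has the form $\{A'y=b'\}$, where $A'$ consists of linearly independent rows $a$. Choose a column basis of $A'$, and let $y_\sigma$ be the point of the face that vanishes outside this basis.

Let $D_0$ be the product of the denominators of all right-hand sides of atoms in $R$. By Cramer's rule, $D=\Delta MD_0$ is a common denominator of all $y_\sigma$. The computation of $Dy_\sigma$ takes time polynomial in $|R|$ and $\log\Delta$. Convert it into a circuit and apply Lemmas~\ref{interpolate} and~\ref{local}.

b) In the first case the rows are $\pm e_i$ and $e_i-e_j$. Such a matrix is totally unimodular, so $\Delta=1$ works. In the second case there are only polynomially many minors, and we multiply the absolute values of the non-zero ones.

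c) Compute a solution of $\Sigma_\sigma$ by (F2) and round it to $2^{-t}\Z^m$. Apply Lemma~\ref{interpolate} to the rounded points. The unrounded points give a witness with the same convex weights.
\end{proof}

The parameter $\Delta$ cannot be dropped from part a). Under a standard assumption, neither can the restriction on the conditional parts.

\begin{proposition}\label{lower}
1.) For every $n\geq3$ there is a consistent rule set of length polynomial in $n$, in which both parts of each rule are conjunctions of linear equations, such that every witness has size at least $2^n$.

2.) If all consistent rule sets with propositional conditional parts, one output and conclusions $y=0$ or $y=1$ have witnesses of polynomial size, then $\mathrm{NP}\cap\text{co-}\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{proposition}

\begin{proof}
1.) Take outputs $y_0,\dots,y_n$. For $1\leq i\leq n$ use the rules $x_i=0\Rightarrow y_i=0$ and $x_i=1\Rightarrow y_i=y_0$, and demand $y_0+\sum_{i=1}^n2^{i-1}y_i=1$ everywhere. These rules are obeyed by $\hat g$ for
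\[
g(b)=\frac{(1,b_1,\dots,b_n)}{1+\sum_i2^{i-1}b_i}.
\]
Every witness agrees with $g$ on $\{0,1\}^n$, so there it outputs each of the numbers $1,\frac12,\frac13,\dots,2^{-n}$.

Let $D$ be the product of the denominators of its weights and biases. At an integer input, every output is an integer combination of products of distinct parameters, one product for each active path. So $D$ times the output is an integer. Hence $\operatorname{lcm}(1,\dots,2^n)$ divides $D$. Since $\operatorname{lcm}(1,\dots,k)\geq2^k$ for $k\geq7$ \cite{nair}, we get $\log_2D\geq2^n$.

2.) Let $L\in\mathrm{NP}\cap\text{co-}\mathrm{NP}$, and let $g$ be its indicator function on $\{0,1\}^k$. There are Boolean formulas $\Phi_0,\Phi_1$ of polynomial size such that $\Phi_b(u,\cdot)$ is satisfiable exactly when $g(u)=b$. On inputs $(u,w)$ and for $b=0,1$, conclude $y=b$ if $u$ is Boolean, all $w_j\neq0$, and the signs of $w$ satisfy $\Phi_b(u,\cdot)$. The map $(u,w)\mapsto\hat g(u)$ obeys both rules. By continuity, every witness satisfies $N(u,0)=g(u)$ for Boolean $u$, and evaluating it decides $L$.
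\end{proof}

\section{Consistency of extracted rules}\label{classification}

\begin{theorem}\label{main}
Let $\Gamma$ be a finite set of semi-linear sets.

1.) If all sets in $\Gamma$ are polyhedral, $\Cons(\Gamma)$ is co-NP-complete.

2.) If all are convex and one is not polyhedral, $\Cons(\Gamma)$ is PSPACE-complete.

3.) If all are filled and one is not convex, $\Cons(\Gamma)$ is NEXP-complete.

4.) If one is not filled, $\Cons(\Gamma)$ is many-one complete for the recursively enumerable sets. No computable function of $|R|$ bounds the number of nodes that a witness needs.

For fixed $n\geq4$, the problem $\Cons_n(\Gamma)$ is in P in cases 1.) and 2.), NP-complete in case 3.) and undecidable in case 4.). All lower bounds hold with propositional conditional parts.
\end{theorem}

The proof takes up the rest of this section. Hardness in case 1.) is known from \cite{wurm}; it also follows from the single rule $\varphi\Rightarrow(y<0\land y>0)$, which is consistent exactly when $\varphi$ is unsatisfiable. We continue with the upper bounds.

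\begin{proposition}\label{upper}
All membership statements of Theorem~\ref{main} hold.
\end{proposition}

\begin{proof}
Since $\Gamma$ is fixed, every atom and its negation define unions of a bounded number of polyhedral sets. For fixed $n$, there are polynomially many input cells, and they can be listed in polynomial time.

1.) By Lemma~\ref{local}, inconsistency has the following certificate: a cell $\sigma$ and, for some of the rules, a cell $\tau\geq\sigma$ on which the rule fires, such that the resulting subsystem of $\Sigma_\sigma$ is unsolvable. This is checked by (F2).

2.) By downward recursion on the dimension of $\sigma$, define
\[
F_\sigma=\cl\Bigl(C_\sigma\cap\bigcap_{\tau>\sigma}F_\tau\Bigr).
\]
This is a finite form of the Glaeser refinement used in selection theory. By (F4), each $F_\sigma$ is empty or an output polyhedron. If none is empty, they form a frame by (F1). Conversely, every frame $(F'_\sigma)$ satisfies $F'_\sigma\subseteq F_\sigma$, by the same recursion. By Theorem~\ref{frame}, $R$ is consistent exactly when no $F_\sigma$ is empty.

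Given $G=\bigcap_{\tau>\sigma}F_\tau$, we compute $F_\sigma$ in polynomial time. As long as this changes $G$, replace $G$ by $\cl(G\cap C)$, where $C$ is defined by an atom of a rule firing on $\sigma$. Linear programming tells whether $G\cap C$ is empty, in which case we stop, and which half-spaces $\{\pm\ell_j\geq0\}$ contain it. Every other change adds such a half-space, so there are at most $2q$ of them. Throughout, $G\supseteq F_\sigma$. At the end $\ri G\subseteq C$ for all these atoms by (F1), so $G=F_\sigma$.

The recursion has depth at most $n+1$. Each level stores a list of half-spaces and the current cell $\tau$, so polynomial space suffices. For fixed $n$ we store all $F_\sigma$ and use polynomial time. This includes case 1.).

3.) Guess a frame. Each of its conditions can be checked in polynomial time by (F2), atom by atom. The number of conditions is exponential in general and polynomial for fixed $n$.

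4.) Enumerate all networks and check the rules for each of them, which is decidable by \cite{wurm}.
\end{proof}

The lower bounds have to work for every set that lacks the relevant property. We therefore bring such sets into normal forms. Membership of an affine image of the output in an affine preimage of $S\in\Gamma$ is again an atom.

\begin{lemma}\label{normal}
Let $S$ be semi-linear.

a) If $S$ is convex and not polyhedral, it has an affine preimage $T\subseteq\R^2$ such that, for some $\iota\in\{0,-1\}$,
\begin{itemize}
\item $(0,v)\in T$ implies $v\leq0$,
\item $(0,\iota v)\in T$ for $0<v\leq1$, and
\item $(0,1]\times[\iota,1]\subseteq T$.
\end{itemize}

b) If $S$ is not convex, it has an affine preimage $T\subseteq\R$ that misses $[-\kappa,\kappa]$ and contains $[-1,-\lambda]\cup[\lambda,1]$, where $(\kappa,\lambda)$ is $(0,\frac13)$ or $(\frac12,1)$.

c) If $S$ is not filled, it has an affine preimage $T\subseteq\R^2$ such that one of the following holds:
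\begin{itemize}
\item[(I)] $T\cap[-4,4]^2=[-4,4]^2\setminus\{0\}$,
\item[(II)] $T$ contains $\{(u,|u|):|u|\leq4\}$ and misses $\{0\}\times[\frac14,4]$.
\end{itemize}
\end{lemma}

\begin{proof}
Throughout, $\eta>0$ is a sufficiently small rational.

a) The set $P=\cl S$ is a polyhedron with $\ri P\subseteq S$. Suppose every face $E$ of $P$ that meets $S$ had $\ri E\subseteq S$. Then $S$ would arise from $P$ by deleting some proper faces. Each of them is removed by one strict inequality, so $S$ would be polyhedral.

Hence there are a face $E$ and rational points $a\in E\cap S$ and $z\in\ri E\setminus S$. Put $d=z-a$. Let $o$ be the endpoint of the interval $S\cap[a,z]$ nearest to $z$, and let $c\in\ri P$ be rational. Take the preimage under
\[
(u,v)\mapsto o+\eta\bigl(u(c-o)+vd\bigr).
\]
Put $\iota=0$ if $o\in S$ and $\iota=-1$ otherwise. In the latter case $o\neq a$ and $[a,o)\subseteq S$. This gives the second property. By convexity, no point beyond $o$ in direction $d$ lies in $S$, which is the first property. The ray from $a$ through $z$ stays in $E$ for some distance beyond $z$. So the image of a point of $(0,1]\times[\iota,1]$ is a convex combination of $c$, with weight $\eta u>0$, and a point of $E$. It therefore lies in $\ri P\subseteq S$.

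b) A semi-linear set that is closed under midpoints is convex. Indeed, it contains a dense subset of each segment between two of its points, hence all but finitely many points of the segment, and each remaining point is a midpoint of two of those. So the semi-linear set of pairs $(a,c)\in S^2$ with $\frac12(a+c)\notin S$ is non-empty and contains a rational pair.

On the line through this pair, the complement of $S$ has a bounded component. If it is a point, move it to $0$ and magnify, which gives $(\kappa,\lambda)=(0,\frac13)$. Otherwise choose rational points of $S$ very close to its two ends and move them to $\pm1$, which gives $(\frac12,1)$.

c) By Lemma~\ref{hull}, some rational triangle violates the condition. Passing to a preimage, we may assume that $S\subseteq\R^2$, with coordinates $(s,t)$, contains the two legs from $(0,0)$ to $(1,0)$ and to $(0,1)$, and that
\[
Z=\{(s,t):s>0,\ t>0,\ s+t<1\}\setminus S\neq\emptyset .
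\]
If $Z$ has an isolated point, magnifying around it gives (I). Assume it has none. Let $\mu<1$ be the minimum of $s+t$ on $\cl Z$, and let $o\in\cl Z$ be a vertex of the polygon $\conv\cl Z$ attaining it. Since $Z$ is semi-linear and accumulates at $o$, there is a rational $d\neq0$ with $o+rd\in Z$ for $0<r\leq1$.

Suppose first that $o$ lies in the open triangle. Let $e$ be the direction of a rational line that supports $\conv\cl Z$ and meets it only in $o$. After scaling $e$, we have $Z\subseteq\{o+ue+vd:v\geq|u|\}$. The preimage under
\[
(u,v)\mapsto o+\eta\bigl(ue+(v-\tfrac18)d\bigr)
\]
satisfies (II). The points $(u,|u|)$ with $|u|\leq4$ are mapped into the open triangle and outside the cone, while $\{0\}\times[\frac14,4]$ is mapped into $Z$.

Otherwise $o$ lies on a leg, say $o=(\mu,0)$. Put $e_1=(1,0)$. Put $e_2=(0,1)$ if $\mu=0$ and $e_2=(-2,1)$ if $\mu>0$. For small $r\geq0$ the points $o+re_i$ are in $S$, because they lie on a leg or in the open triangle below the level $\mu$. Moreover $d=c_1e_1+c_2e_2$ with $c_1,c_2>0$. This is clear for $\mu=0$. For $\mu>0$ it follows from $d_2>0$ and $d_1+d_2\geq0$, as $c_2=d_2$ and $c_1=d_1+2d_2$. Now the preimage under
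\[
(u,v)\mapsto o+\eta\bigl((v+u)c_1e_1+(v-u)c_2e_2\bigr)
\]
satisfies (II).
\end{proof}

The normal form a) is an implication between two outputs. Continuity passes its consequences from a cell to the boundary of that cell, which is enough to evaluate quantifiers.

\begin{proposition}\label{pspace}
If $\Gamma$ contains a convex set that is not polyhedral, then $\Cons(\Gamma)$ is PSPACE-hard.
\end{proposition}

\begin{proof}
Take $T$ and $\iota$ from Lemma~\ref{normal}~a). Given a quantified Boolean formula $Q_1s_1\dots Q_ns_n\,\Phi(s)$ over $s_i\in\{\pm1\}$, we construct rules that are consistent exactly when it is false. This problem is PSPACE-complete \cite{papa}.

A \emph{node} is a sequence $\nu=(s_1,\dots,s_k)$ with $0\leq k\leq n$. It is \emph{true} if the formula is true with these values fixed. Its cell $\sigma_\nu$ is given by $s_ix_i>0$ for $i\leq k$ and $x_i=0$ for $i>k$. We use outputs $y_0$ and $y_k^{\pm}$ for $1\leq k\leq n$. Write $y_\nu$ for $y_k^{s_k}$, and for $y_0$ if $k=0$. On $\sigma_\nu$ we demand:
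\begin{itemize}
\item $y_\nu\leq0$, if $k=n$ and $\Phi(\nu)$ holds;
\item $y_{k+1}^+\geq0$ and $y_{k+1}^-\geq0$, if $k<n$;
\item $(\frac12(y_{k+1}^++y_{k+1}^-),y_\nu)\in T$, if $k<n$ and $Q_{k+1}=\forall$;
\item $(y_{k+1}^+,y_\nu)\in T$ and $(y_{k+1}^-,y_\nu)\in T$, if $k<n$ and $Q_{k+1}=\exists$;
\item $y_0>0$, if $k=0$.
\end{itemize}
Apart from the test $\Phi$, the demands depend only on $k$ and $s_k$. So they form $O(n)$ rules with propositional conditional parts.

Let a network obey them. We show by downward induction that $y_\nu\leq0$ on $\sigma_\nu$ for every true node $\nu$. For $k=n$ this is demanded. Let $k<n$ and let $\nu'$ be a true child of $\nu$. Since $\sigma_\nu\subseteq\cl\sigma_{\nu'}$, we have $y_{\nu'}\leq0$ on $\sigma_\nu$, and so $y_{\nu'}=0$ there. For either quantifier, a true $\nu$ thus has $(0,y_\nu)\in T$ and hence $y_\nu\leq0$. By the last demand, the root is false.

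Conversely, let the root be false. Put
\[
b_\nu(x)=\ReLU(\min(1,s_1x_1,\dots,s_kx_k)),
\]
and let $\bar\nu$ denote the parent of $\nu$. Define $y_0=1$ and
\[
y_k^s=\sum_{\nu\text{ false}}b_{\bar\nu}+\iota\sum_{\nu\text{ true}}b_\nu ,
\]
where $\nu$ runs over the nodes of length $k$ ending in $s$. On $\sigma_\nu\cup\sigma_{\bar\nu}$ only the term of $\nu$ can be non-zero. So a false node has $y_\nu\in(0,1]$ on both cells. A true node has $y_\nu=0$ on $\sigma_{\bar\nu}$ and $y_\nu\in\iota\cdot(0,1]$ on $\sigma_\nu$.

On the cell of a false node, every tested pair therefore lies in $(0,1]^2$. On the cell of a true node, it lies in $[0,1]\times\iota\cdot(0,1]$. Both sets are contained in $T$, and the other demands hold as well. Lemma~\ref{arora} gives a witness.
\end{proof}

The normal form b) lets each connected region of the input space store one bit, and a short conditional part can describe exponentially many regions.

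\begin{proposition}\label{nexp}
If $\Gamma$ contains a set that is not convex, then $\Cons(\Gamma)$ is NEXP-hard, and $\Cons_n(\Gamma)$ is NP-hard for every $n\geq1$.
\end{proposition}

\begin{proof}
Take $T,\kappa,\lambda$ from Lemma~\ref{normal}~b), and note that $1-2\lambda>-3\kappa$. We reduce from the NEXP-complete problem succinct 3SAT \cite{papa}. Its instance is a circuit that maps the index of a clause to three variable names in $\{0,1\}^k$ and three signs $\varepsilon_j\in\{\pm1\}$.

The input is $x=(t,v^1,v^2,v^3,w)$, where $v^j\in\R^k$ and $w$ has a coordinate for every input and gate of the circuit. There are three outputs. For $j=1,2,3$ and $\varepsilon\in\{\pm1\}^3$ we use these rules:
\begin{itemize}
\item If $v^j$ is Boolean, then $y_j\in T$.
\item If $x$ is Boolean, $t=0$ and $v^1=v^2=v^3$, then $y_1=y_2=y_3$.
\item If $x$ is Boolean, $t=1$, and $w$ is a computation of the circuit with result $(v^1,v^2,v^3,\varepsilon)$, then $\sum_j\varepsilon_jy_j>-3\kappa$.
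\end{itemize}
All conditional parts have propositional formulas of polynomial size.

Let a network obey the rules. For Boolean $v$, the output $y_j$ has no zero on the affine space $\{v^j=v\}$, so it has a constant sign $a_j(v)$ there. The second rule gives $a_1=a_2=a_3=:a$. If the assignment $a$ falsified a clause, we would have $\varepsilon_jy_j<-\kappa$ for all $j$ at the input describing that clause. This contradicts the third rule.

Conversely, let $a:\{0,1\}^k\to\{\pm1\}$ be satisfying. For Boolean $x$ put $g(x)_j=\lambda a(v^j)$ if $x$ triggers a rule of the third kind and the $j$-th literal of its clause is false. Otherwise put $g(x)_j=a(v^j)$. Then $\hat g$ obeys the second rule. It obeys the third because the sum is at least $1-2\lambda$. If $v^j$ is Boolean, then $\hat g(x)_j$ is an average of numbers in the interval $a(v^j)\cdot[\lambda,1]\subseteq T$, so the first rule holds too.

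For fixed $n$, reduce from 3SAT with three distinct variables per clause. Use one output for each variable, demand everywhere that it lies in $T$, and impose the inequality of the $i$-th clause at $x_1=i$. The argument is the same, with linear interpolation in $x_1$ in place of $\hat g$.
\end{proof}

Finally, the normal form c) lets a loop store an integer as a winding number. We multiply such integers by means of commuting elements in a free group. For words this idea is due to B\"uchi and Senger \cite{buechi}; see \cite{ciobanu} for groups.

\begin{proposition}\label{undec}
If $\Gamma$ contains a set that is not filled, then every recursively enumerable set many-one reduces to $\Cons_4(\Gamma)$. Moreover, no computable function of $|R|$ bounds the number of nodes that a witness needs.
\end{proposition}

\begin{proof}
Take $T$ from Lemma~\ref{normal}~c). For $f,w\in\R^2$ define a conclusion $W(f,w)$. In case (I) it is $f\in T$. In case (II) it is
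\[
\bigwedge_{i=1,2}\bigl((f_i,w_i)\in T\land w_i\leq4\bigr)\ \land\ w_1+w_2\geq\tfrac12 .
\]
In both cases $W(f,w)$ implies $f\neq0$, and $W(f,(|f_1|,|f_2|))$ holds whenever $\frac12\leq\|f\|_\infty\leq4$.

Let $O$ be the boundary of $[-1,1]^2$, let $e=(1,0)$, and consider the torus $X=O\times O\subseteq\R^4$. A \emph{probe} $f$ is a block $(f,w)$ of four outputs with the rule $x\in X\Rightarrow W(f,w)$. Under any obeying continuous map, a probe maps $X$ to $\R^2\setminus\{0\}$. So it has winding numbers $d_1(f)$ along $\alpha=O\times\{e\}$ and $d_2(f)$ along $\beta=\{e\}\times O$.

We describe four gadgets, all with propositional conditional parts. For each we also say how to realize it by rational piecewise linear maps on $X$. The outputs $w$ are always realized as $(|f_1|,|f_2|)$.

\emph{Unit.} For a new probe $g$ and each side $E$ of $O$, demand $g\in E$ on $E\times\{e\}$. The straight-line homotopy to the identity stays in $O$, so $d_1(g)=1$. A realization is $g(x)=(x_1,x_2)$. By symmetry we can also force $d_2(g)=1$.

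\emph{Sum.} Take new probes $g,g',g''$. On $\alpha$ demand $g=e$ where $x_2\leq0$, demand $g'=e$ where $x_2\geq0$, and demand $g''=g+g'-e$. Then $g''$ follows $g$ on one half of $\alpha$ and $g'$ on the other, so $d_1(g'')=d_1(g)+d_1(g')$. Any two summands are realized by maps into $O$ that depend only on $(x_1,x_2)$.

\emph{Product.} Take new probes $g,g'$ and demand $g'=g-(2,0)$ on $X$. Then $g$ maps $X$ into $\R^2\setminus\{0,(2,0)\}$, whose fundamental group is free. The images of $\alpha$ and $\beta$ commute, so they are powers of one element. Their vectors of winding numbers around the two missing points are thus linearly dependent:
\[
d_1(g)\,d_2(g')=d_2(g)\,d_1(g').
\]
For any integers $k,l$ we realize $(d_1,d_2)(g)=(1,l)$ and $(d_1,d_2)(g')=(k,kl)$ as follows. Identify $O$ with $\R/8\Z$ by arc length. Compose the map $X\to O$, $(s,t)\mapsto s+lt$, with a loop at $e$ that runs once around $O$ and then $k$ times around $O+(2,0)$.

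All realizations so far take values in the annulus $A=\{1\leq\|f\|_\infty\leq3\}$.

\emph{Equality.} Given probes $f,f'$, take a new probe $g$. Demand $g=f$ on $\alpha$ and $g=f'$ on $O\times\{-e\}$. These two loops are homotopic in $X$, so $d_1(f)=d_1(f')$.

Conversely, suppose $f,f'$ are realized with values in $A$ and $d_1(f)=d_1(f')$. Their restrictions to the two loops are then joined by a homotopy $G:O\times[-1,1]\to A$, with $f$ at the end $1$. Choose a fine rational triangulation of the cylinder on whose boundary edges $G$ is linear. Round the values at interior vertices to rationals and interpolate. This makes $G$ rational and piecewise linear, keeps both ends, and keeps $\frac12\leq\|G\|_\infty\leq4$. Now $g(x)=G((x_1,x_2),x_3)$ realizes the gadget. This probe $g$ is not used elsewhere. By symmetry we can also force $d_2(f)=d_2(f')$.

Combining the gadgets, we can impose on any three probes the relation
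\begin{equation}\label{mult}
d_2(f'')=d_1(f)\,d_2(f').
\end{equation}
To do so, take a product gadget $g,g'$ and force $d_1(g)=1$, $d_1(g')=d_1(f)$, $d_2(g)=d_2(f')$ and $d_2(g')=d_2(f'')$.

By Matiyasevich's theorem \cite{mati}, solvability over $\Z$ of systems of equations $\xi=1$, $\xi+\xi'=\xi''$ and $\xi\xi'=\xi''$ is many-one complete for the recursively enumerable sets. Given such a system, take a probe $f_\xi$ for each unknown. Impose $d_1(f_\xi)=d_2(f_\xi)$ by (\ref{mult}), with $f=f''=f_\xi$ and a unit probe $f'$. Then impose each equation on these winding numbers, using new gadgets.

Every continuous map obeying the resulting rules yields an integer solution. Conversely, given a solution, realize $f_\xi:X\to O$ by $(s,t)\mapsto\xi(s+t)$ and the gadgets as described. This gives a rational piecewise linear map on $X$. Extend it to $\R^4$ by triangulating a larger cube compatibly and assigning $0$ to all vertices outside $X$ and to the exterior of the cube. All conditional parts define subsets of $X$, so Lemma~\ref{arora} gives a witness.

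Suppose the number of nodes had a computable bound. For each of the finitely many architectures within the bound, the existence of real weights obeying $R$ is a first-order sentence over the reals, and hence decidable by Tarski's theorem. Networks with real weights are continuous, so this would decide solvability of the system, a contradiction.
\end{proof}

Additional inputs that no rule mentions do not affect consistency. Propositions~\ref{upper} to~\ref{undec} therefore complete the proof of Theorem~\ref{main}.

\section{Conclusion and Further Questions}

For every finite language of semi-linear conclusions on top of linear inequalities, the first open question of \cite{wurm} now has the following answer. The size of the smallest witness has a computable bound exactly when all sets of the language are filled. The bound is then singly exponential, and in terms of encoding length it is never polynomial, although polynomial witnesses exist under the hypotheses of Theorem~\ref{poly}~b). Unless the polynomial hierarchy collapses, consistency is in $\Sigma_2^P$ only for polyhedral languages and is $\Sigma_2^P$-complete for none. We leave three questions open.

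1.) Proposition~\ref{lower}, 1.) counts the bits of the weights. Do the rules given there also require superpolynomially many nodes when the weights are unrestricted?

2.) Our reductions use linear inequalities between different outputs. What is the classification if only interval conditions on single outputs are freely available?

3.) The proof of Proposition~\ref{pspace} needs a growing number of outputs. Is consistency for convex conclusions in co-NP when that number is fixed?

\end{document}
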